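\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eloc}{\eps^{\mathrm{loc}}_D}
\newcommand{\esc}{\eps^{\mathrm{sc}}_D}
\newcommand{\Tm}{T_{\mathrm{maj}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
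\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Bin}{Bin}

\title{\bf Cellwise Breakdown on the Simplex:\\
Sharp Reduction Factors and Optimal Thresholds\\
for Compositional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wrong entry in a composition corrupts every log-ratio in which it
appears.  Templ (2026) measured the cost by a factor $(D-1)/D$ in the
cellwise breakdown value, for estimators that are most cheaply broken
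within one log-ratio coordinate.  We remove this hypothesis for all affine
equivariant estimators of location and scatter and add a universal lower
bound: the ratio of the simplex to the Euclidean breakdown value, each
taken in the worst case over samples in general position, lies in
$[1/2,(D-1)/D]$, and both ends are attained.  We then drop affine
equivariance and find, for every number of parts $D$, the exact
contamination rate that can be withstood when cells are hit independently
and receive arbitrary values.  For translation equivariant location
estimators it solves $(1-\eps)M_{D-1}=1/2$, where $M_{D-1}$ is the
probability that clean cells win a majority vote among $D-1$ cells.  The
only exception is $D=4$, where it solves $(1-\eps)^2(1+\eps^2)=1/2$.  Below
this rate an explicit estimator breaks down with exponentially small
probability; from this rate on, every estimator in the class breaks down
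with probability at least $1/2$, at every sample size.  We obtain the
corresponding exact rate for scatter.  Relative to the Euclidean optimum
$1/2$, the reduction factor is $(D-1)/D+O(D^{-2})$ for scatter but
$1-(1+o(1))\sqrt{\ln D/D}$ for location.
\end{abstract}

\noindent\textit{MSC 2020:} 62F35, 62G35, 62H12

\section{Introduction}\label{sec:intro}

Suppose that a laboratory reports $D=50$ proportions per specimen, and that
each reading is grossly wrong with probability $\eps$, independently of the
others.  How large may $\eps$ be before the centre of the data is lost?  A
method that needs half of the rows to be clean fails at
$\eps=1-2^{-1/50}\approx1.4\%$, and so do coordinate-wise medians in the
usual isometric log-ratio (ilr) bases.  Medians of pairwise log-ratios last
until $1-2^{-1/2}\approx29.3\%$.  For unconstrained data the limit would be
$50\%$.  We show that for these compositions the limit is $42.2\%$ for
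location and $49.0\%$ for scatter, and we determine both limits for every
$D$.

\paragraph{What a clean cell can tell us.}
A composition is observed only up to a positive factor
\citep{Aitchison1986}.  One clean cell in a row therefore says nothing;
information begins with two.  To locate a group of parts relative to the
rest, one needs rows with clean cells on both sides of that division, and
one needs them for every division.  To fix the overall spread, any pair of
clean cells will do.  This is why location and scatter have different
limits.

\medskip
The independent cellwise model in $\R^d$ is due to \citet{Alqallaf2009}, who
showed that standard affine equivariant estimators tolerate a rate of at
most $1-2^{-1/d}$.  Finite-sample bounds of order $1/d$ were proved by
\citet{RR2024b}, while the cellwise minimum covariance determinant (MCD) of
\citet{RR2024a} tolerates up to half of each column; \citet{HRR2026} review
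the area.  Cellwise methods for compositions have been proposed by
\citet{Walach2020} and \citet{Rieser2023}, among others.

Closest to the present work is \citet{Templ2026}, who defined a
finite-sample breakdown value by counting contaminated raw cells.  The main
breakdown result there (Theorem~4.6) bounds this value by $(D-1)/D$ times
its analogue in ilr coordinates, provided a cheapest attack on the
coordinates is confined to one column.  Theorem~4.8 gives equality under a
further condition.  Projection estimators such as Stahel--Donoho are left
out (Remark~4.15), no lower bound is given without the further condition,
and the best performance possible on the simplex is not determined.

A second thread comes from linear models, since log-transformed
compositions form a two-way table with one free effect per row.
\citet{TerbeckDavies1998} characterised the outlier patterns that are
unconditionally identifiable in such a table and showed that the $L^1$ fit
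identifies them; see also \citet{MizeraMuller1999} for fixed designs and
\citet{BramatiCroux2007} for panel data.  In our problem the row effects
need not be recovered, and cannot be, because a long table contains wholly
contaminated rows.  We know of no earlier determination of the optimal rate
for randomly placed outliers in this setting.

The paper makes three contributions.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \textbf{Breakdown reduction without column concentration}
(Section~\ref{sec:reduction}).  In the cell count of \citet{Templ2026},
every affine equivariant estimator has a reduction factor between $1/2$ and
$(D-1)/D$ (Theorem~\ref{thm:reduction}).  Both constants are sharp, and the
maximal-breakdown Stahel--Donoho scatter estimator attains the upper one
(Theorem~\ref{thm:tight}).  Column concentration alone does not imply the
upper bound (Example~\ref{ex:counter}).

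\item \textbf{The optimal threshold for location}
(Section~\ref{sec:location}).  We characterise the laws of contaminated
positions that a translation equivariant estimator can withstand, allowing
any dependence between parts (Theorem~\ref{thm:dichotomy}).  For
independent cells this leads to our main result, the exact threshold for
every $D$ (Theorem~\ref{thm:location}).  The guarantee extends to growing
$D$, and a linear programme comes close to the threshold when $D$ is large.

\item \textbf{The optimal threshold for scatter}
(Section~\ref{sec:scatter}).  We find the exact rate up to which explosion
and implosion can both be avoided (Theorem~\ref{thm:scatter}).  Here the
factor $(D-1)/D$ reappears, up to an error of at most $3/(2D^2)$.
\end{enumerate}

Section~\ref{sec:model} fixes the definitions,
Sections~\ref{sec:reduction}--\ref{sec:scatter} contain the results in the
order just given, and Section~\ref{sec:discussion} compares the thresholds
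and describes their scope.

\section{Cellwise breakdown on the simplex}\label{sec:model}

Let $D\ge2$ and $[D]=\{1,\dots,D\}$.  For $\bu\in\R^D$ and
$C\subseteq[D]$, put $\osc_C(\bu)=\max_{j,k\in C}(u_j-u_k)$, with
$\osc_\emptyset=0$ and $\osc=\osc_{[D]}$.  Then $\osc$ is a norm on
$\cH_0=\{\bu:\one^\top\bu=0\}$.

\subsection{Log-ratio coordinates and equivariance}

We represent $n$ compositions by the $n\times D$ matrix $\bY$ with entries
$y_{ij}=\ln x_{ij}$ and rows $\by_i$.  An \emph{estimator} is a function of
$\bY$ that is unchanged when a constant is added to any one row, so closure
can be ignored.  Let $\bV$ be a $D\times(D-1)$ contrast matrix:
$\bV^\top\bV=\mathbf I$ and
$\bV\bV^\top=\mathbf H=\mathbf I-D^{-1}\one\one^\top$.  An estimator is
equivalently a function of the ilr matrix $\bW=\bY\bV$
\citep{Egozcue2003}, whose rows we denote by $\bw_i$.  Adding $t$ to
$y_{ij}$ adds $t\bv_j$ to $\bw_i$, where $\bv_j=\bV^\top\be_j$; this is the
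propagation identity of \citet{Templ2026}.  Up to scaling,
$\sum_j\bv_j=\mathbf0$ is the only linear relation among the $\bv_j$.

A location estimator $T$ takes values in $\cH_0$, identified with
$\R^{D-1}$ through $\bV^\top$.  It is \emph{translation equivariant} if
adding $\bu$ to every row of $\bY$ adds $\mathbf H\bu$ to $T$.  This says
that a change of units in the parts carries over to the estimate.  A
scatter estimator $\bSig$ takes positive semidefinite $(D-1)\times(D-1)$
values, and is \emph{scale equivariant} if
$\bSig(\lambda\bY)=\lambda^2\bSig(\bY)$ for $\lambda>0$.  On the simplex,
translation and scaling are perturbation and powering.  \emph{Affine
equivariance} has its usual meaning in terms of $\bW$.  A sample is in
\emph{general position} if no $D$ of the $\bw_i$ lie on a hyperplane.

\subsection{Patterns and breakdown values}

\begin{definition}[Patterns]
A \emph{pattern} is a list $K=(K_1,\dots,K_n)$ of subsets of $[D]$, where
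$K_i$ is the set of \emph{clean} parts in row $i$.  Let $\cN(\bY,K)$ be the
set of all $\tilde\bY$ with $\tilde y_{ij}=y_{ij}$ whenever $j\in K_i$.
The pattern \emph{breaks} an estimator at $\bY$ if its values on
$\cN(\bY,K)$ are not contained in a compact subset of $\cH_0$ (location) or
of the positive definite matrices (scatter).
\end{definition}

\begin{definition}[Cell-count breakdown values]\label{def:count}
Let $\cG$ be a nonempty class of samples of size $n$, on which scatter
estimates are assumed nonsingular.  Let $m_\cS$ be the least number of raw
cells, and $m_\R$ the least number of entries of $\bW$, whose replacement
breaks the estimator at some sample in $\cG$.  Put
\[
 \eps_\cS=\frac{m_\cS}{nD},\qquad \eps_\R=\frac{m_\R}{n(D-1)}.
\]
\end{definition}

When $\cG$ is a single sample these are the values of \citet{Templ2026}.
For estimators such as the MCD they are the same at all samples in general
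position.  The count lets the adversary put all its cells in one column, so
it never exceeds about $1/(2D)$ for equivariant location estimators
(Corollary~\ref{cor:counts}) and cannot separate the MCD from a cellwise
method.  We therefore also place the cells as in the contamination model of
\citet[Definition~2.5]{Templ2026}, while keeping their values arbitrary.

\begin{definition}[Breakdown probability]\label{def:prob}
Let $K_1,\dots,K_n$ be independent with law $\nu$.  Write
$\pi_n(T,\bY,\nu)$ for the probability that $K$ breaks $T$ at $\bY$.  If
each part is contaminated independently with probability $\eps$, we denote
the law by $\nu_\eps$ and the probability by $\pi_n(T,\bY,\eps)$, and we
put
\[
 p=1-\eps,\qquad \theta=1-2\eps .
\]
\end{definition}

Shrinking the sets $K_i$ enlarges $\cN(\bY,K)$, so $\pi_n$ is nondecreasing
in $\eps$.

\begin{remark}[The Euclidean benchmark]\label{rem:euclid}
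For unconstrained data the critical rate is $1/2$.  Below it the breakdown
probability of the coordinate-wise median tends to zero, as does that of
the diagonal matrix of squared median absolute deviations if the columns
have no ties.  At $\eps=1/2$ a pattern and its complement have the same
law.  Shifting (or multiplying) the contaminated cells of one gives a
translate (or multiple) of a sample reachable from the other.  One of the
two patterns therefore breaks any equivariant estimator, and
$\pi_n\ge1/2$.
\end{remark}

We use two standard tools.  By the inequality of \citet{Hoeffding1963}, a
sum of $r$ independent variables in $[-1,1]$ deviates from its mean by at
least $t$ in a given direction with probability at most $e^{-t^2/(2r)}$.
The second tool is the finite case of the theorem of \citet{Strassen1965},
a weighted form of Hall's marriage theorem.

\begin{lemma}[Coupling criterion]\label{lem:strassen}
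Let $\nu$ be a law on a finite set $\Omega$ and let
$\mathcal E\subseteq\Omega^2$.  There is a law on
$\Omega^2\setminus\mathcal E$ with both marginals $\nu$ if and only if
$\nu(\cA)+\nu(\cB)\le1$ whenever $\cA\times\cB\subseteq\mathcal E$.
\end{lemma}

\section{Breakdown reduction without column concentration}
\label{sec:reduction}

\subsection{A two-sided bound}

Any $D-1$ of the propagation directions form a basis.  An affine
equivariant estimator cannot distinguish that basis from the coordinate
axes, so attacks can be transported in both directions.

\begin{theorem}[Two-sided breakdown reduction]\label{thm:reduction}
Let $\cG$ be closed under nonsingular affine maps, for example the class of
samples in general position.  For every contrast matrix and every affine
equivariant estimator of location or scatter,
\begin{equation}\label{eq:two-sided}
 \frac12\,\eps_\R\;\le\;\eps_\cS\;\le\;\frac{D-1}{D}\,\eps_\R .
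\end{equation}
\end{theorem}

\begin{proof}
Let $\mathbf A_k$ be the nonsingular matrix with columns $\bv_j$, $j\ne k$.
Applying $\mathbf A_k$ or its inverse to all observations preserves $\cG$.
It acts on the estimates by a homeomorphism of the parameter space, so it
also preserves breakdown.

\emph{Step 1: Upper bound.}  Take $m_\R$ ilr cells that break the estimator
at $\bW\in\cG$.  Since $\mathbf A_D\be_l=\bv_l$, the map $\mathbf A_D$
turns a change in ilr cell $(i,l)$ into a change in raw cell $(i,l)$.  The
same number of raw cells thus breaks the estimator at
$\bW\mathbf A_D^\top$, and $m_\cS\le m_\R$.

\emph{Step 2: Lower bound.}  Take $m_\cS$ raw cells that break the
estimator at $\bW\in\cG$.  Some part $k$ contains only $m_0\le m_\cS/D$ of
them.  The map $\mathbf A_k^{-1}$ turns a change in a part $j\neq k$ into a
change in one ilr cell, and a change in part $k$ into a change in $D-1$ ilr
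cells.  Hence
\[
 m_\R\le m_\cS-m_0+(D-1)m_0\le\frac{2(D-1)}{D}\,m_\cS .
\]
Dividing by $n(D-1)$ gives $\eps_\R\le2\eps_\cS$.
\end{proof}

\subsection{Tightness of both bounds}

Put $m^\circ=\lfloor(n-D+2)/2\rfloor$.  At samples in general position,
$m^\circ/n$ is the largest rowwise breakdown value of an affine equivariant
scatter estimator \citep{Davies1987}.  It is attained by the MCD with
coverage $\lfloor(n+D)/2\rfloor$ \citep{Rousseeuw1985,LR1991}, where we
average over optimal subsets in case of ties.  It is also attained by the
Stahel--Donoho estimator with the modified median absolute deviation of
\citet{Tyler1994} and \citet{GatherHilker1997}.

\begin{theorem}[Tightness]\label{thm:tight}
Let $\cG$ be the class of samples in general position.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $n\ge D$, every affine equivariant scatter estimator with rowwise
breakdown value $m^\circ/n$ on $\cG$ has $m_\cS=m_\R=m^\circ$.  It
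therefore attains the upper bound in \eqref{eq:two-sided}.
\item If $n\ge5D$, there is an affine equivariant scatter estimator with
$m_\cS=D$ and $m_\R=2(D-1)$.  It attains the lower bound.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).}  As $m$ cells meet at most $m$ rows, both counts are at
least $m^\circ$.  For the converse we run the argument of
\citet{Davies1987} with one cell per row, a device used by
\citet{RR2024b}.  Let $\{\bw:\mathbf a^\top\bw=b\}$ be a hyperplane through
$D-1$ observations.  Choose $\bu$ with $\mathbf a^\top\bu\ne0$ among the
$\bv_j$ (for $m_\cS$) or among the $\be_l$ (for $m_\R$).  The affine map
\[
 f_t(\bw)=\bw+(t-1)\,\frac{\mathbf a^\top\bw-b}{\mathbf a^\top\bu}\,\bu
\]
fixes the hyperplane, has determinant $t$, and has inverse $f_{1/t}$.
Split the other $n-D+1$ rows into sets $I,I'$ of size at most $m^\circ$.
Form one sample by applying $f_{1/t}$ to the rows in $I$, and another by
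applying $f_t$ to the rows in $I'$.  Each uses at most $m^\circ$ cells.
The second is the image of the first under $f_t$, so the determinant of its
scatter estimate is $t^2$ times that of the first.  Letting $t\to\infty$
shows that one of the two attacks causes breakdown.

\emph{Part (ii).}  Let $L(\bW)\subseteq\R^n$ be the column space of the
centred data matrix, which is an affine invariant.  For $I\subseteq[n]$
with $|I|=D$, let $L_I$ be the space of vectors that vanish outside $I$ and
sum to zero.  With $\mathbf P_L$ the orthogonal projection onto $L$, put
\[
 \Delta(\bW)=\min_I\|\mathbf P_{L(\bW)}-\mathbf P_{L_I}\|_{\mathrm{op}}
 \in[0,1].
\]
Let $\bSig_0$ be the MCD scatter; it withstands $2D$ replaced rows because
$m^\circ>2D$.  Define $\bSig=\bSig_0/\Delta$ if $\Delta>0$, and
$\bSig=\bSig_0$ otherwise.  This estimator is affine equivariant.

Add $t\bv_j$ to row $j$ for $j=1,\dots,D$, which uses $D$ raw cells.  As
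$t\to\infty$, the centred matrix divided by $t$ tends to $\bV$ padded with
zero rows.  This limit has full column rank and column space $L_{[D]}$, so
$\Delta\to0$.  Moreover $\Delta>0$, since $\Delta=0$ would make all rows
outside some $I$ equal, and at least $n-2D\ge2$ of these are clean.  Thus
$\bSig$ explodes and $m_\cS\le D$.

Now replace at most $2D-3$ ilr cells.  Some column $\mathbf c$ of $\bW$ is
changed in at most one position $i$.  After centring, the changed column
lies in the span $E$ of the centred versions of $\mathbf c$ and $\be_i$.
Suppose that $\alpha\mathbf c+\beta\be_i-b\one\in L_I$.  At least $D$ rows
lie outside $I\cup\{i\}$, so general position gives $\alpha=0$ and then
$b=0$; the zero sum gives $\beta=0$.  Hence $E\cap L_I=\{\mathbf0\}$ for
every $I$, and the changed column is nonzero after centring.  It follows
that $\Delta$ is at least the distance from the unit sphere of $E$ to
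$\bigcup_IL_I$.  That distance is positive and does not depend on the
replacement values, so $\bSig$ does not break down.  Thus
$m_\R\ge2(D-1)$, and Step~2 of the preceding proof forces equality in both
counts.
\end{proof}

\begin{example}[Column concentration is not sufficient]\label{ex:counter}
Let $D\ge3$ and $n\ge3$.  No two of the $\bv_j$ are orthogonal, because
$\bv_j^\top\bv_k=-1/D$ for $j\ne k$.  Hence some axis $\be_l$ is parallel
to none of them.  Choose $\rho<1$ so that the cone
$\Gamma=\{\bw:|w_l|\ge\rho\|\bw\|\}$ contains no $\bv_j$.  With $\mathbf m$
the coordinate-wise median, the estimator
\[
 T(\bW)=\mathbf m+\sum_{i:\ \bw_i-\mathbf m\in\Gamma}(\bw_i-\mathbf m)
\]
is translation equivariant.  The median stays bounded when one row moves.
A row sent far along $\be_l$ enters the sum, whereas a row sent far along
any $\bv_j$ does not.  So at every sample $m_\R=1$, with an attack confined
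to one column, and $m_\cS\ge2$.  This gives $\eps_\cS>\eps_\R$.

Theorem~4.6 of \citet{Templ2026}, which is stated for arbitrary estimators,
therefore needs an additional hypothesis.  Step~3 of its proof assumes that
the accompanying changes in other coordinates cannot prevent breakdown, and
here they do.  The value obtained there for the MCD is unaffected.
\end{example}

\section{Optimal breakdown values for location}\label{sec:location}

From now on we optimise over estimators, and for location we require only
translation equivariance.

\subsection{Cuts and linked patterns}

\begin{definition}[Linked patterns]
A \emph{cut} is a nonempty proper subset $S$ of $[D]$.  Two sets
$C,C'\subseteq[D]$ \emph{bridge} $S$ if $C\cap C'$ meets both $S$ and its
complement $S^c$.  Patterns $K,K'$ are \emph{linked} if every cut is
bridged by $K_i,K_i'$ for some $i$.
\end{definition}

For a nonempty family $\cK$ of patterns define
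\begin{equation}\label{eq:R}
 R_\cK(\bY,\bmu)=\min_{K\in\cK}\,\max_{i}\,\osc_{K_i}(\by_i-\bmu),
 \qquad R^*_\cK(\bY)=\inf_{\bmu\in\cH_0}R_\cK(\bY,\bmu).
\end{equation}
This criterion adapts least median of squares \citep{Rousseeuw1984} to a
search over admissible sets of cells, as in \citet{RR2024a}.  Part~(i) of
the next lemma is the classical two-sample argument for equivariant
estimators \citep{DonohoHuber1983,DaviesGather2005}.

\begin{lemma}[Linking lemma]\label{lem:link}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $K,K'$ are not linked, then for every $\bY$ and every translation
equivariant $T$, at least one of them breaks $T$ at $\bY$.
\item Suppose that any two members of $\cK$, equal or not, are linked.
Then the minimisers of $R_\cK(\bY,\cdot)$ form a nonempty compact subset of
$\cH_0$.  The centre $T_\cK(\bY)$ of the smallest Euclidean ball containing
them is equivariant under translations, scalings, and permutations that
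preserve $\cK$.  For $K\in\cK$, $\tilde\bY\in\cN(\bY,K)$ and
$\bmu\in\cH_0$,
\begin{equation}\label{eq:bias}
 \osc\bigl(T_\cK(\tilde\bY)-\bmu\bigr)\le2(D-1)\max_i\osc(\by_i-\bmu).
\end{equation}
In particular, no member of $\cK$ breaks $T_\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (i).}  Let $S$ be a cut that no row bridges.  Its indicator
vector $\one_S$ is constant on each $K_i\cap K_i'$, so there are numbers
$c_i$ such that $\bz_i=\one_S-c_i\one$ vanishes on $K_i\cap K_i'$.  Put
\[
 \tilde y_{ij}=y_{ij}+t\,z_{ij}\,1\{j\notin K_i\},\qquad
 \tilde y'_{ij}=y_{ij}-t\,z_{ij}\,1\{j\in K_i\}.
\]
Then $\tilde\bY\in\cN(\bY,K)$ and $\tilde\bY'\in\cN(\bY,K')$.  Their $i$th
rows differ by $t\one_S-tc_i\one$, so
$T(\tilde\bY)-T(\tilde\bY')=t\,\mathbf H\one_S$, which is unbounded in $t$.

\emph{Part (ii).}  Let $K,K'$ attain the minimum in \eqref{eq:R} at $\bmu$
and $\bmu'$, with values $r$ and $r'$.  Join two parts if both belong to
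$K_i\cap K_i'$ for some $i$.  Every cut is crossed by an edge, so this
graph is connected.  Along an edge the entries of $\bmu-\bmu'$ differ by at
most $r+r'$.  Therefore, for every sample,
\begin{equation}\label{eq:key}
 \osc(\bmu-\bmu')\le(D-1)\{R_\cK(\bY,\bmu)+R_\cK(\bY,\bmu')\}.
\end{equation}
The continuous function $R_\cK(\bY,\cdot)$ thus has bounded sublevel sets
in $\cH_0$, which proves the first claim.  The equivariances pass from the
criterion to its set of minimisers, and from that set to the centre of the
ball.  Finally let $r_0=\max_i\osc(\by_i-\bmu)$.  Using the true pattern in
\eqref{eq:R} gives $R_\cK(\tilde\bY,\bmu)\le r_0$.  By \eqref{eq:key},
every minimiser $\bmu'$ at $\tilde\bY$ satisfies
$\osc(\bmu'-\bmu)\le2(D-1)r_0$.  The centre of the smallest enclosing ball
lies in the convex hull of the minimisers, and \eqref{eq:bias} follows.
\end{proof}

\begin{corollary}[Optimal cell counts]\label{cor:counts}
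At any sample, the largest value of $m_\cS$ among translation equivariant
estimators is $\lceil n/2\rceil$.  If an attack is instead measured by its
largest number of cells in one part, the optimal count is
$\lceil n/4\rceil$.
\end{corollary}

\begin{proof}
Two patterns with fewer than $n/2$ contaminated cells each have a common
clean row and are linked.  Two patterns that contaminate complementary
halves of part~1 are not.  If each of two patterns has fewer than $n/4$
contaminated cells per part, any two parts are clean in both in some row,
so the patterns are linked.  Conversely, split the rows into four groups of
size at most $\lceil n/4\rceil$.  Let $K$ contaminate part~1 in the first
group and all other parts in the second, and let $K'$ do the same in the
third and fourth.  No row bridges $\{1\}$.  Lemma~\ref{lem:link} now gives
both claims.
\end{proof}

\subsection{Random patterns}

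For a law $\nu$ on subsets of $[D]$, let
\[
 \Phi(\nu)=\min_{S}\;\max_{\cA,\cB}\;\{\nu(\cA)+\nu(\cB)-1\}.
\]
Here $S$ runs over cuts, and $\cA,\cB$ run over families of subsets such
that every $C\in\cA$ and $C'\in\cB$ bridge $S$.  Empty families are
allowed, so $\Phi(\nu)\ge0$.

\begin{theorem}[Dichotomy for arbitrary pattern laws]\label{thm:dichotomy}
If $\Phi(\nu)=0$, then $\pi_n(T,\bY,\nu)\ge1/2$ for every $n$, every $\bY$
and every translation equivariant $T$.  If $\Phi(\nu)>0$, there is a
translation equivariant $T$ with
$\pi_n(T,\bY,\nu)\le2^D\exp\{-n\Phi(\nu)^2/2\}$ for every $n$ and $\bY$.
\end{theorem}

\begin{proof}
Let $\Phi(\nu)=0$.  For some cut, Lemma~\ref{lem:strassen} gives a coupling
of $\nu$ with itself under which that cut is never bridged.  Draw the pairs
$(K_i,K_i')$ independently from this coupling.  Then $K$ and $K'$ have the
same law, and one of them always breaks $T$ by Lemma~\ref{lem:link}(i).
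Hence $2\pi_n\ge1$.

Let $\Phi(\nu)>0$, and choose optimal families $\cA_S,\cB_S$ for each cut.
Both are nonempty, so we may adjoin $[D]$ to each.  Put
\begin{equation}\label{eq:family}
 s_S=1_{\cA_S}+1_{\cB_S}-1,\qquad
 \cK=\Bigl\{K:\ \sum_{i=1}^n s_S(K_i)>0\text{ for every cut }S\Bigr\}.
\end{equation}
The wholly clean pattern belongs to $\cK$.  If $K,K'\in\cK$, adding their
inequalities for a cut $S$ gives
\[
 \sum_i\{1_{\cA_S}(K_i)+1_{\cB_S}(K_i')\}
 +\sum_i\{1_{\cA_S}(K_i')+1_{\cB_S}(K_i)\}>2n .
\]
One of these $2n$ summands equals $2$, and its row bridges $S$.  So
Lemma~\ref{lem:link}(ii) applies to $\cK$.  Each $s_S$ lies in $[-1,1]$ and
has mean at least $\Phi(\nu)$.  Hoeffding's inequality and a union bound
over cuts give the stated bound on $\Pr(K\notin\cK)$.
\end{proof}

\subsection{The exact threshold for independent cells}

Let $\sigma(C,S)=2|C\cap S|-|S|$ be the surplus of clean over contaminated
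parts in $S$.  Let $\cA_S$ consist of the sets $C$ whose surpluses in $S$
and $S^c$ are both nonnegative, and $\cB_S$ of those for which both are
positive.  If $C\in\cA_S$ and $C'\in\cB_S$, then
$|C\cap S|+|C'\cap S|>|S|$, and likewise for $S^c$, so $C,C'$ bridge $S$.
The score in \eqref{eq:family} becomes
\begin{equation}\label{eq:score}
 s_S(C)=\sign\min\{\sigma(C,S),\sigma(C,S^c)\},\qquad \sign0=0 .
\end{equation}

\begin{definition}[Majority estimator]
The \emph{majority estimator} $\Tm$ is $T_\cK$ for the family
\eqref{eq:family} with the scores \eqref{eq:score}.
\end{definition}

The counting argument in the last proof shows that the members of this
family are linked.  So $\Tm$ is well defined and is equivariant under
translations, scalings and permutations of the parts.  It depends on
neither $\eps$ nor $\bV$.

Write $t_k=\Pr\{\Bin(k,p)=k/2\}$ and
\[
 M_k=\Pr\{\Bin(k,p)>k/2\}+\tfrac12t_k .
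\]
For a cut with $|S|=k$ and $|S^c|=l$, the mean score under $\nu_\eps$ is
\begin{align*}
 \gamma_{k,l}(\eps)
 &=(M_k+\tfrac12t_k)(M_l+\tfrac12t_l)
   +(M_k-\tfrac12t_k)(M_l-\tfrac12t_l)-1\\
 &=2M_kM_l+\tfrac12t_kt_l-1 .
\end{align*}
The four factors in the first line are binomial upper tails, so
$\gamma_{k,l}$ is strictly decreasing in $\eps$.  In particular,
\[
 \gamma_{1,D-1}=2pM_{D-1}-1,\qquad \gamma_{2,2}=2p^2(1+\eps^2)-1 .
\]
Both equal $1$ at $\eps=0$ and are negative at $\eps=1/2$.

\begin{theorem}[Optimal threshold for location]\label{thm:location}
Let $\eloc$ be the unique solution in $(0,1/2)$ of
\[
 (1-\eps)M_{D-1}=\tfrac12\quad(D\ne4),\qquad
 (1-\eps)^2(1+\eps^2)=\tfrac12\quad(D=4).
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\eps\ge\eloc$, then $\pi_n(T,\bY,\eps)\ge1/2$ for every $n$,
every $\bY$ and every translation equivariant $T$.
\item If $\eps<\eloc$, then $\gamma=\min_k\gamma_{k,D-k}(\eps)$ is
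positive, and for every $n$ and $\bY$,
\[
 \pi_n(\Tm,\bY,\eps)\le2D\exp(-n\gamma^2\theta^2/18).
\]
\item The reduction factor $2\eloc$ is strictly smaller than $(D-1)/D$ for
all $D\ge3$, and
\[
 2\eloc=1-(1+o(1))\sqrt{\frac{\ln D}{D}}\qquad(D\to\infty).
\]
\end{enumerate}
\end{theorem}

The main step is to identify the weakest cut.  We use the classical
recursion for majority votes.  For $w\ge0$ put
\[
 b_w=4^{-w}\binom{2w}{w},\qquad
 \tau_w=\tfrac12t_{2w}=\tfrac12b_w(1-\theta^2)^w .
\]
Both sequences decrease, and $\tau_1=p\eps$.  A vote added to $2w$ votes
matters only after a tie, so $M_{2w+1}-M_{2w}=\theta\tau_w$.  A vote added
to $2w-1$ votes produces a tie from either side with the same probability,
so $M_{2w}=M_{2w-1}$.  Thus
\begin{equation}\label{eq:a}
 a_i:=M_{2i-1}=M_{2i}=\frac12+\theta\sum_{w=0}^{i-1}\tau_w\quad(i\ge1),
 \qquad a_1=p .
\end{equation}

\begin{lemma}[The weakest cut]\label{lem:cut}
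Let $0<\eps\le1/2$ and $k+l=D$ with $k,l\ge1$.  Then
$\gamma_{k,l}\ge2pM_{D-2}-1$.  If $k$ or $l$ is odd, or if $\eps\ge1/3$,
then $\gamma_{k,l}\ge\gamma_{1,D-1}$.
\end{lemma}

\begin{proof}
Take $k\le l$ and put $i=\lceil k/2\rceil$, $j=\lceil l/2\rceil$.  The
sequence \eqref{eq:a} is nondecreasing and concave.  From
$(a_i-a_1)(a_j-a_1)\ge0$ and concavity,
\begin{equation}\label{eq:product}
 a_ia_j\ge p\,(a_i+a_j-a_1)\ge p\,a_{i+j-1}.
\end{equation}
If $k$ or $l$ is odd, then $a_{i+j-1}=M_{D-1}\ge M_{D-2}$ and both claims
follow.

Let $k=2i$ and $l=2j$.  Then $a_{i+j-1}=M_{D-2}$, which gives the first
claim.  The second is the inequality
$a_ia_j+\tau_i\tau_j\ge p\,a_{i+j}$.  By \eqref{eq:a},
\[
 a_{i+j}-(a_i+a_j-a_1)
 =\theta\Bigl\{\tau_j+\sum_{w=1}^{i-1}(\tau_{j+w}-\tau_w)\Bigr\}
 \le\theta(\tau_j+\tau_i-\tau_1)
 \le\theta\,\frac{\tau_i\tau_j}{\tau_1}.
\]
The first inequality is an equality for $i=1$; for $i\ge2$ it follows by
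keeping only the term $w=1$ and using $\tau_{j+1}\le\tau_i$.  The second
inequality is $(\tau_1-\tau_i)(\tau_1-\tau_j)\ge0$.  Together with
\eqref{eq:product} and $\tau_1=p\eps$, this gives
$p\,a_{i+j}-a_ia_j\le(\theta/\eps)\tau_i\tau_j$.  Finally,
$\theta\le\eps$ when $\eps\ge1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:location}]
\emph{Step 1: Part (i) for $D\ne4$.}  By monotonicity and
Theorem~\ref{thm:dichotomy}, it suffices to prove $\Phi(\nu_\eps)=0$ at
$\eps=\eloc$.  Take $S=\{1\}$, and let $\cA,\cB$ be any nonempty families
all of whose pairs bridge $S$.  Every member of either family contains
part~1.  Let $\cA',\cB'$ be their traces on $S^c$, and let $\nu'$ be the
law of the clean subset of $S^c$.  No $C\subseteq S^c$ satisfies both
$C\in\cA'$ and $S^c\setminus C\in\cB'$.  Therefore
\[
 \nu_\eps(\cA)+\nu_\eps(\cB)
 \le p\sum_{C\subseteq S^c}\max\{\nu'(C),\nu'(S^c\setminus C)\}
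 =2pM_{D-1}=1 ,
\]
because for $p>1/2$ the larger of the two sets has the larger probability.

\emph{Step 2: Part (i) for $D=4$.}  Take $S=\{1,2\}$ and nonempty
$\cA,\cB$ all of whose pairs bridge $S$.  Let $\alpha_1,\beta_1$ be the
probabilities of their traces on $S$, and $\alpha_2,\beta_2$ those of their
traces on $S^c$.  No trace contains the empty set.  If one trace on $S$
contains both singletons, the other is $\{S\}$, and the probabilities are
at most $1-\eps^2$ and $p^2$.  Otherwise both are at most $p^2+p\eps=p$.
In either case
\[
 \alpha_1^2+\beta_1^2\le(1-\eps^2)^2+p^4=2p^2(1+\eps^2)=1 ,
\]
and the same holds on $S^c$.  By the Cauchy--Schwarz inequality,
$\nu_\eps(\cA)+\nu_\eps(\cB)\le\alpha_1\alpha_2+\beta_1\beta_2\le1$.

\emph{Step 3: Positivity of $\gamma$.}  It suffices to show that every
$\gamma_{k,D-k}$ is nonnegative at $\eloc$.  For $D=2$ and for odd $D$,
every cut has an odd side and Lemma~\ref{lem:cut} applies.  For even
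$D\ge6$, at $\eps=1/3$ we have $M_{D-1}\ge M_5=64/81$, so
$\gamma_{1,D-1}\ge13/243>0$.  Hence $\eloc>1/3$ and the lemma applies
again.  For $D=4$ we have $\gamma_{2,2}(1/3)=-1/81$, so $p>2/3$ at the
threshold.  There
\[
 \gamma_{1,3}-\gamma_{2,2}=2p^2(1-p)(3p-2)>0 .
\]

\emph{Step 4: The probability bound.}  Since $s_S=s_{S^c}$, we need only
cuts of size $k\le D/2$.  Let $q_k=\Pr\{\sum_is_S(K_i)\le0\}$ and
$\eta=\gamma^2\theta^2/18$.  If $k\theta^2<9$, Hoeffding's inequality gives
$q_k\le e^{-n\gamma^2/2}\le e^{-nk\eta}$.  Let $k\theta^2\ge9$.  Applied to
the two surpluses, the same inequality gives
$\Pr\{s_S(K_i)\le0\}\le2e^{-k\theta^2/2}<1$.  A nonpositive sum requires at
least $n/2$ such rows, so
\[
 q_k\le2^n\bigl(2e^{-k\theta^2/2}\bigr)^{n/2}
 \le e^{-nk\theta^2/8}\le e^{-nk\eta},
\]
where we used $\frac32\ln2<\frac98$ and $\gamma\le1$.  By
Lemma~\ref{lem:link}(ii),
$\pi_n\le\Pr(K\notin\cK)\le\sum_{k\ge1}(De^{-n\eta})^k$.  This is at most
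$2De^{-n\eta}$ if $De^{-n\eta}\le1/2$, and otherwise the claim is trivial.

\emph{Step 5: Part (iii).}  Let $D\ge3$ and $\theta=1/D$.  Since
$\tau_0=1/2$ and $\tau_w\le1/4$ for $w\ge1$, equation \eqref{eq:a} gives
\[
 M_{D-1}\le\frac12+\frac1{2D}+\frac{D-2}{8D}<\frac34
 \le\frac{D}{D+1}=\frac1{2p}.
\]
So $\gamma_{1,D-1}$ is negative at $\eps=(D-1)/(2D)$.  By Step~3,
$\eloc<(D-1)/(2D)$.

For the asymptotics put $v=\lceil(D-1)/2\rceil$.  If $\theta>0$, then
$a_i\to1$ by the law of large numbers, so
$M_{D-1}=1-\theta Q$ with $Q=\sum_{w\ge v}\tau_w$.  Hence
\[
 \gamma_{1,D-1}=(1+\theta)M_{D-1}-1=\theta\{1-(1+\theta)Q\}.
\]
With $x=1-\theta^2$, monotonicity of $b_w$ gives
\[
 \frac{b_{2v}\,x^v(1-x^v)}{2\theta^2}\le Q\le\frac{b_v\,x^v}{2\theta^2}.
\]
Take $\theta^2=c\ln D/D$ with $c>0$ fixed.  Then $x^v=D^{-c/2+o(1)}$, and
$b_w\sim(\pi w)^{-1/2}$, so $Q=D^{(1-c)/2+o(1)}$.  For large $D$,
$\gamma_{1,D-1}$ is therefore negative if $c<1$ and positive if $c>1$.
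\end{proof}

\begin{corollary}[Growing dimension]\label{cor:highdim}
Fix $\eps\in(0,1/2)$.  If $D=D_n\to\infty$ and $\ln D_n=o(n)$, then
$\sup_\bY\pi_n(\Tm,\bY,\eps)\to0$.
\end{corollary}

\begin{proof}
Eventually $\eps<\eloc$, and $\gamma\ge2pM_{D-2}-1\to\theta$ by
Lemma~\ref{lem:cut}.  Apply Theorem~\ref{thm:location}(ii).
\end{proof}

\begin{remark}[Coordinate-wise estimators in any ilr basis]
Let $s$ be the largest number of nonzero entries in a column of $\bV$.  The
corresponding coordinate of a row can be set freely with probability
$1-p^s$.  By Remark~\ref{rem:euclid}, a coordinate-wise translation
equivariant estimator has $\pi_n\ge1/2$ once $\eps\ge1-2^{-1/s}$.  For the
Helmert and pivot bases $s=D$.  In any basis, every two parts share a
column, since $\mathbf H$ has no zero entry.  Thus
$(D-1)\binom s2\ge\binom D2$ and $s>\sqrt D$.  Whatever the basis, such
estimators tolerate a rate of at most $(\ln2)/\sqrt D$, whereas
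$\eloc\to1/2$.
\end{remark}

\subsection{Efficiency and a linear programming alternative}

The optimal threshold is compatible with full efficiency at the logistic
normal model.  We use the cross-checking idea of \citet{HeWang1996}.  Let
$\cK$ be the family defining $\Tm$ and let $\bar\by$ be the mean row.  Put
$T^\sharp=\mathbf H\bar\by$ if $\osc(\bar\by-\Tm)\le D^3R^*_\cK$, and
$T^\sharp=\Tm$ otherwise.

\begin{proposition}[Efficient version]\label{prop:efficient}
The estimator $T^\sharp$ has the equivariances of $\Tm$ and satisfies the
bound of Theorem~\ref{thm:location}(ii).  If the $\bw_i$ are drawn
independently from a nonsingular normal law, then almost surely
$T^\sharp=\mathbf H\bar\by$ for all large $n$.
\end{proposition}

\begin{proof}
The switching rule is invariant under the transformations in question.  For
$K\in\cK$, the function $R^*=R^*_\cK$ is bounded on $\cN(\bY,K)$, and
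$\osc(T^\sharp-\Tm)\le D^3R^*$.  So $K$ does not break $T^\sharp$.

Let $\bmu\in\cH_0$ be the true centre, and let $\bmu'$ be a minimiser of
\eqref{eq:R} with pattern $K$.  Fix a cut $S$.  As
$\cB_S\subseteq\cA_S$, more than $n/2$ of the $K_i$ lie in $\cA_S$ and
hence meet both sides.  Some pair $j\in S$, $k\notin S$ then lies in more
than $2n/D^2$ of the $K_i$.  By the Glivenko--Cantelli theorem, almost
surely for all large $n$, the interval with centre $\mu_j'-\mu_k'$ and
half-length $R^*$ has probability at least $D^{-2}$ under the normal law of
$y_{ij}-y_{ik}$.  In particular $R^*$ is bounded away from zero.  A normal
density is at most $1/(4d)$ at distance $d$ from its mean, so the interval
is within distance $D^2R^*/2$ of $\mu_j-\mu_k$.  Thus
$|(\mu_j'-\mu_k')-(\mu_j-\mu_k)|\le D^2R^*$.  Such a pair crosses every
cut, so $\osc(\bmu'-\bmu)\le(D-1)D^2R^*$.  By convexity the same bound
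holds for $\Tm$.  Eventually $\osc(\bar\by-\bmu)\le D^2R^*$ as well, and
the rule selects the mean.
\end{proof}

Computing $\Tm$ involves a search over patterns.  The $L^1$ fit of the
two-way table, studied by \citet{TerbeckDavies1998}, is a linear programme.
Let $T_1$ be any minimiser over $\cH_0$ of
\[
 F(\bY,\bmu)=\sum_i\min_{a\in\R}\sum_j|y_{ij}+a-\mu_j| .
\]
Its distance from the rate $1/2$ is asymptotically at most $\sqrt2$ times
the optimal distance.

\begin{proposition}[Near-optimality of the $L^1$ fit]\label{prop:l1}
Fix $c>2$.  For all sufficiently large $D$ and all $\eps$ with
$2\eps\le1-\sqrt{c\ln D/D}$, we have $\sup_\bY\pi_n(T_1,\bY,\eps)\to0$ as
$n\to\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1: A sufficient condition on the pattern.}  Let
$\tilde\bY\in\cN(\bY,K)$, and fix $\bmu$, a row $i$ and $a\in\R$.  Write
$a=\beta+\beta'$, where $\beta$ is the point of
$[\min_j\mu_j,\max_j\mu_j]$ nearest to $a$.  Then
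$|a-\mu_j|=|\beta-\mu_j|+|\beta'|$, and so
\[
 |\tilde y_{ij}+a-\mu_j|-|\tilde y_{ij}+\beta'|\ge
 \begin{cases}
  |\beta-\mu_j|-2|y_{ij}|,& j\in K_i,\\
  -|\beta-\mu_j|,& j\notin K_i.
 \end{cases}
\]
With $S_t=\{j:\mu_j>t\}$, the terms $\pm|\beta-\mu_j|$ sum to
\[
 \int_{\min\mu_j}^{\beta}\sigma(K_i,S_t^c)\,dt
 +\int_{\beta}^{\max\mu_j}\sigma(K_i,S_t)\,dt .
\]
Bound both integrands below by the smaller surplus, minimise over $a$, and
sum over rows.  This gives
\[
 F(\tilde\bY,\bmu)-F(\tilde\bY,\mathbf0)\ge
 \osc(\bmu)\min_S\sum_i\min\{\sigma(K_i,S),\sigma(K_i,S^c)\}
 -2\sum_{i,j}|y_{ij}| .
\]
If the minimum over cuts is positive, $K$ does not break $T_1$.

\emph{Step 2: The condition holds with probability tending to one.}  By
monotonicity we may take $\theta^2=c\ln D/D$.  By the law of large numbers
it suffices that the smaller surplus has positive mean for each cut of size
$k\le D/2$.  That mean is
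$k\theta-\E\{\sigma(K_i,S)-\sigma(K_i,S^c)\}^+$.  Integrating Hoeffding's
bound shows that it is at least
\[
 k\theta-\sqrt{\pi D/2}\,\exp\{-(D-2k)^2\theta^2/(2D)\}.
\]
Choose $\delta\in(0,1/2)$ with $c(1-2\delta)^2>2$.  For $k\le\delta D$ the
subtracted term is $o(D^{-1/2})=o(\theta)$, uniformly in $k$.  For
$k>\delta D$ we have $k\theta\ge\delta\sqrt{cD\ln D}$, which eventually
exceeds $\sqrt{\pi D/2}$.
\end{proof}

\section{Optimal breakdown values for scatter}\label{sec:scatter}

For scatter, two patterns can be confused when they share at most one clean
cell in every row.  Cuts play no role, and only the number
$N\sim\Bin(D,p)$ of clean parts matters.  Put
\[
 g(\eps)=\E\sign(2N-D-1)
 =\Pr\{N\ge\tfrac{D+1}2\}+\Pr\{N>\tfrac{D+1}2\}-1 .
\]
This function is strictly decreasing, with $g(0)=1$ and $g(1/2)<0$.  We
call $\bY$ \emph{free of ties} if, for each $j\ne k$, the $n$ log-ratios
$y_{ij}-y_{ik}$ are distinct.

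\begin{definition}[Clipped covariance]
For $n\ge D^2$ let $\hat s=R^*_\cK$, where now
\[
 \cK=\Bigl\{K:\ \sum_i\sign(2|K_i|-D-1)\ge D^2\Bigr\}.
\]
The estimator $\hat\bSig$ is the sample covariance matrix of $\bW$ with
each eigenvalue moved to the nearest point of $[\hat s^2/n,\;n\hat s^2]$.
\end{definition}

This estimator is translation invariant and scale equivariant.  It is also
equivariant under permutations of the parts, which act orthogonally on ilr
coordinates.

\begin{theorem}[Optimal threshold for scatter]\label{thm:scatter}
Let $\esc$ be the unique zero of $g$ in $(0,1/2)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\eps\ge\esc$, then $\pi_n(\bSig,\bY,\eps)\ge1/2$ for every $n$,
every $\bY$ and every scale equivariant scatter estimator $\bSig$.
\item If $\eps<\esc$, $n\ge2D^2/g(\eps)$ and $\bY$ is free of ties, then
\[
 \pi_n(\hat\bSig,\bY,\eps)\le\exp\{-n\,g(\eps)^2/8\}.
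\]
For clean samples from a nonsingular normal law in ilr coordinates,
$\hat\bSig$ almost surely equals the sample covariance for all large $n$.
\item The reduction factor satisfies
\[
 \frac{D-1}{D}<2\esc\le\frac{D-1}{D}+\frac{3}{2D^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: A tail inequality.}  Take $\eps=\esc$ and put
\[
 h(r)=\Pr(N\ge r)+\Pr(N\ge D+2-r),\qquad 1\le r\le D+1 .
\]
We claim that $h\le1$.  Since $h(r)=h(D+2-r)$, it suffices to treat
$r\le r_0=\lfloor D/2\rfloor+1$.  At the endpoints, $h(1)=\Pr(N\ge1)\le1$
and $h(r_0)=1+g(\eps)=1$.  For $r<r_0$ put $z=D+1-2r>0$.  The increment
$h(r+1)-h(r)=\Pr(N=D+1-r)-\Pr(N=r)$ has the sign of
\[
 \ln\frac{\Pr(N=D+1-r)}{\Pr(N=r)}
 =z\ln\frac p\eps-\ln\frac{D+1+z}{D+1-z}.
\]
The right-hand side is concave in $z\in[0,D+1)$ and vanishes at $z=0$.
Since $z$ decreases as $r$ increases, a nonnegative increment is followed
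only by nonnegative increments.  So $h$ is largest at an endpoint, which
proves the claim.

\emph{Step 2: Part (i).}  Let $U$ be uniform on $(0,1)$ and put
\[
 N_1=\#\{r\in[D]:U<\Pr(N\ge r)\},\qquad
 N_2=\#\{r\in[D]:1-U<\Pr(N\ge r)\}.
\]
Both have the law of $N$.  If $N_1+N_2\ge D+2$, then $h(N_1)>U+(1-U)=1$,
contrary to Step~1.  Order the parts uniformly at random, independently of
$U$.  Let $C$ be the first $N_1$ parts and $C'$ the last $N_2$.  Both sets
have law $\nu_\eps$, and $|C\cap C'|\le1$.

Draw the pairs $(K_i,K_i')$ independently in this way.  By adding a
constant to each row of $\bY$ we may assume that $y_{ij}=0$ for
$j\in K_i\cap K_i'$.  Put $\tilde y_{ij}=y_{ij}$ for $j\in K_i$ and
$\tilde y_{ij}=y_{ij}/\lambda$ otherwise.  Then
$\tilde\bY\in\cN(\bY,K)$ and $\lambda\tilde\bY\in\cN(\bY,K')$, while
$\bSig(\lambda\tilde\bY)=\lambda^2\bSig(\tilde\bY)$.  Letting
$\lambda\to\infty$ shows that $K$ or $K'$ breaks $\bSig$.  Hence
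$\pi_n\ge1/2$ at $\esc$, and by monotonicity at all larger rates.

\emph{Step 3: Part (ii).}  By Hoeffding's inequality,
$\Pr(K\notin\cK)\le\exp\{-ng(\eps)^2/8\}$.  Let $K\in\cK$ and
$\tilde\bY\in\cN(\bY,K)$.  Then $\hat s(\tilde\bY)\le\max_i\osc(\by_i)$,
which excludes explosion.

Let $K'\in\cK$ be arbitrary.  Write $\sign(2|C|-D-1)=1_\cA(C)+1_\cB(C)-1$,
where $\cA=\{C:2|C|\ge D+1\}$ and $\cB=\{C:2|C|>D+1\}$.  Adding the
inequalities for $K$ and $K'$ shows that
$\sum_i\{1_\cA(K_i)+1_\cB(K_i')\}\ge n+D^2$, possibly with $K$ and $K'$
exchanged.  So at least $D^2$ rows have $|K_i|+|K_i'|\ge D+2$, and hence
$|K_i\cap K_i'|\ge2$.  Two of these rows, say $i$ and $i'$, have a common
pair $j,k$ in their intersections.  The four cells concerned are clean, so
for every $\bmu$,
\[
 \osc_{K_i'}(\tilde\by_i-\bmu)+\osc_{K'_{i'}}(\tilde\by_{i'}-\bmu)
 \ge|(y_{ij}-y_{ik})-(y_{i'j}-y_{i'k})|\ge d_0 ,
\]
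where $d_0>0$ is the smallest such difference in $\bY$.  Therefore
$\hat s(\tilde\bY)\ge d_0/2$, which excludes implosion.

For clean normal data with centre $\bmu$, almost surely
$\hat s\le\max_i\osc(\by_i-\bmu)=o(\sqrt n)$.  In any $K\in\cK$ more than
$n/2$ rows contain a pair of parts, so some pair lies in more than $n/D^2$
rows.  By the Glivenko--Cantelli theorem, intervals containing that
fraction of the values of a pairwise log-ratio eventually have length
bounded away from zero.  The same then holds for $\hat s$, and the clipping
is eventually inactive.

\emph{Step 4: Part (iii).}  Work at $\eps=\esc$, with $x=1-\theta^2<1$ and
$v=\lfloor D/2\rfloor\ge1$.  Induction gives $\sum_{w<m}b_w=2mb_m$ for
$m\ge1$.  If $D=2v$, then by \eqref{eq:a},
\[
 0=g=2(a_v-\tau_v)-1=\theta\sum_{w<v}b_wx^w-b_vx^v .
\]
Bounding $x^w$ between $x^v$ and $1$ gives $x^v\le D\theta<1$.  If
$D=2v+1$, then $\Pr(N=v+1)=\tau_{v+1}/\eps=b_{v+1}x^v(1+\theta)$, and
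\[
 0=g=2a_{v+1}-1-\Pr(N=v+1)
 =\theta\sum_{w\le v}b_wx^w-b_{v+1}x^v(1+\theta).
\]
The same bounds give $x^v(1+\theta)\le(D+1)\theta<1+\theta$.  In both cases
$\theta<1/D$ and
\[
 (D+1)\theta\ge x^v\ge1-v\theta^2\ge1-\frac1{2D}.
\]
Thus $1/D-3/(2D^2)\le\theta<1/D$, which is the claim since
$2\esc=1-\theta$.
\end{proof}

\section{Discussion}\label{sec:discussion}

When cells are counted, $(D-1)/D$ is the upper end of the exact range of
reduction factors for affine equivariant estimators, and $1/2$ is the lower
end.  When cells are hit independently, the rate $\eps$ has the same
meaning on the simplex as in Euclidean space, so the loss is no longer a
matter of normalisation.  Scatter then loses the factor $(D-1)/D$ to first
order.  Location loses more, because each single part has to be compared
with the majority of its own row, and near the threshold that majority is
sometimes contaminated.  Table~\ref{tab:values} shows the size of these
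effects.

\begin{table}[ht]
\centering
\caption{Optimal thresholds, rounded to three decimals.  The first row is
the rate at which half of the rows are clean.  The last row is the
Euclidean threshold multiplied by $(D-1)/D$.}\label{tab:values}
\smallskip
\begin{tabular}{lcccccccc}
\toprule
$D$ & 2 & 3 & 4 & 5 & 6 & 10 & 20 & 50\\
\midrule
$1-2^{-1/D}$ & .293 & .206 & .159 & .129 & .109 & .067 & .034 & .014\\
$\eloc$      & .293 & .293 & .328 & .330 & .348 & .370 & .395 & .422\\
$\esc$       & .293 & .347 & .386 & .406 & .421 & .452 & .475 & .490\\
$(D-1)/(2D)$ & .250 & .333 & .375 & .400 & .417 & .450 & .475 & .490\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Assumptions and limitations}

\begin{enumerate}[label=(\alph*)]
\item \textbf{Classes of samples.}  Theorem~\ref{thm:reduction} compares
worst cases over an affine invariant class, which may be a single affine
orbit.  It holds at an individual sample whenever the two counts are
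constant on the orbit of that sample.

\item \textbf{Arbitrary replacement values.}  As usual in finite-sample
breakdown analysis, the values may depend on the pattern and on the data.
The positive results therefore cover the independent multiplicative factors
of \citet{Templ2026}.  The impossibility results use this dependence, and
are not claimed for models that exclude it.

\item \textbf{Boundedness and bias.}  The thresholds say when estimates can
be kept in a compact set for a given clean sample.  That set depends on the
sample and, for $\hat\bSig$, explicitly on $n$.  We do not determine the
smallest possible bias below the thresholds.

\item \textbf{Computation.}  We give no algorithm for $\Tm$ or $\hat s$
that is polynomial in both $n$ and $D$.  Whether a tractable estimator can
remove the factor $\sqrt2$ left by Proposition~\ref{prop:l1} remains open.
\end{enumerate}

\section*{Data Availability Statement}
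The paper uses no data.  Table~\ref{tab:values} evaluates the equations in
Theorems~\ref{thm:location} and~\ref{thm:scatter}.

\begin{thebibliography}{99}\small

\bibitem[Aitchison(1986)]{Aitchison1986}
Aitchison, J. (1986). \emph{The Statistical Analysis of Compositional
Data}. Chapman \& Hall, London.

\bibitem[Alqallaf et~al.(2009)]{Alqallaf2009}
Alqallaf, F., Van Aelst, S., Yohai, V.~J. and Zamar, R.~H. (2009).
Propagation of outliers in multivariate data. \emph{Ann. Statist.} 37,
311--331.

\bibitem[Bramati and Croux(2007)]{BramatiCroux2007}
Bramati, M.~C. and Croux, C. (2007). Robust estimators for the fixed
effects panel data model. \emph{Econom. J.} 10, 521--540.

\bibitem[Davies(1987)]{Davies1987}
Davies, P.~L. (1987). Asymptotic behaviour of S-estimates of multivariate
location parameters and dispersion matrices. \emph{Ann. Statist.} 15,
1269--1292.

\bibitem[Davies and Gather(2005)]{DaviesGather2005}
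Davies, P.~L. and Gather, U. (2005). Breakdown and groups.
\emph{Ann. Statist.} 33, 977--1035.

\bibitem[Donoho and Huber(1983)]{DonohoHuber1983}
Donoho, D.~L. and Huber, P.~J. (1983). The notion of breakdown point. In
\emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth, Belmont.

\bibitem[Egozcue et~al.(2003)]{Egozcue2003}
Egozcue, J.~J., Pawlowsky-Glahn, V., Mateu-Figueras, G. and
Barcel\'o-Vidal, C. (2003). Isometric logratio transformations for
compositional data analysis. \emph{Math. Geol.} 35, 279--300.

\bibitem[Gather and Hilker(1997)]{GatherHilker1997}
Gather, U. and Hilker, T. (1997). A note on Tyler's modification of the MAD
for the Stahel--Donoho estimator. \emph{Ann. Statist.} 25, 2024--2026.

\bibitem[He and Wang(1996)]{HeWang1996}
He, X. and Wang, G. (1996). Cross-checking using the minimum volume
ellipsoid estimator. \emph{Statist. Sinica} 6, 367--374.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
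Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Hubert et~al.(2026)]{HRR2026}
Hubert, M., Raymaekers, J. and Rousseeuw, P.~J. (2026). Cellwise outliers.
arXiv:2604.14182.

\bibitem[Lopuha\"a and Rousseeuw(1991)]{LR1991}
Lopuha\"a, H.~P. and Rousseeuw, P.~J. (1991). Breakdown points of affine
equivariant estimators of multivariate location and covariance matrices.
\emph{Ann. Statist.} 19, 229--248.

\bibitem[Mizera and M\"uller(1999)]{MizeraMuller1999}
Mizera, I. and M\"uller, C.~H. (1999). Breakdown points and variation
exponents of robust M-estimators in linear models. \emph{Ann. Statist.} 27,
1164--1177.

\bibitem[Raymaekers and Rousseeuw(2024a)]{RR2024a}
Raymaekers, J. and Rousseeuw, P.~J. (2024a). The cellwise minimum
covariance determinant estimator. \emph{J. Amer. Statist. Assoc.} 119,
2610--2621.

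\bibitem[Raymaekers and Rousseeuw(2024b)]{RR2024b}
Raymaekers, J. and Rousseeuw, P.~J. (2024b). Challenges of cellwise
outliers. \emph{Econometrics and Statistics}; arXiv:2302.02156.

\bibitem[Rieser et~al.(2023)]{Rieser2023}
Rieser, C., Fa\v{c}evicov\'a, K. and Filzmoser, P. (2023). Cell-wise robust
covariance estimation for compositions, with application to geochemical
data. \emph{J. Geochem. Explor.} 253, 107299.

\bibitem[Rousseeuw(1984)]{Rousseeuw1984}
Rousseeuw, P.~J. (1984). Least median of squares regression.
\emph{J. Amer. Statist. Assoc.} 79, 871--880.

\bibitem[Rousseeuw(1985)]{Rousseeuw1985}
Rousseeuw, P.~J. (1985). Multivariate estimation with high breakdown point.
In \emph{Mathematical Statistics and Applications}, Vol.~B, 283--297.
Reidel, Dordrecht.

\bibitem[Strassen(1965)]{Strassen1965}
Strassen, V. (1965). The existence of probability measures with given
marginals. \emph{Ann. Math. Statist.} 36, 423--439.

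\bibitem[Templ(2026)]{Templ2026}
Templ, M. (2026). Log-ratio propagation on the simplex: a theory of
cellwise contamination for compositional data. arXiv:2605.31345.

\bibitem[Terbeck and Davies(1998)]{TerbeckDavies1998}
Terbeck, W. and Davies, P.~L. (1998). Interactions and outliers in the
two-way analysis of variance. \emph{Ann. Statist.} 26, 1279--1305.

\bibitem[Tyler(1994)]{Tyler1994}
Tyler, D.~E. (1994). Finite sample breakdown points of projection based
multivariate location and scatter statistics. \emph{Ann. Statist.} 22,
1024--1044.

\bibitem[Walach et~al.(2020)]{Walach2020}
Walach, J., Filzmoser, P., Kou\v{r}il, \v{S}., Friedeck\'y, D. and Adam, T.
(2020). Cellwise outlier detection and biomarker identification in
metabolomics based on pairwise log ratios. \emph{J. Chemometrics} 34,
e3182.

\end{thebibliography}
\end{document}
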